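# A Two-by-Two Proof of the Caron–Gould Formulas for the Positive Semidefinite Interval

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For a real symmetric positive semidefinite matrix $C$ and a symmetric matrix $E$ of rank one or two, Caron and Gould found the end points of the interval of $t$ on which $C+tE$ is positive semidefinite. A short, self-contained proof of all their formulas is given. One reduction, which is the same whether or not $C$ is singular, replaces $C$ by a matrix of order at most two, and the formulas are read off from that matrix.

## 1. INTRODUCTION

Consider a real symmetric positive semidefinite $(n,n)$-matrix $C$ and a real symmetric $(n,n)$-matrix $E$ of rank one or two. The values of $t$ for which

$$C(t)=C+tE$$

is positive semidefinite form a closed interval containing zero. The problem is to express its end points $\underline t$ and $\bar t$ in terms of the data. Changing the sign of $E$ only reflects the interval, so it suffices to take

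$$E=uu'+\lambda vv',\qquad \lambda\in\{0,1,-1\},$$

where a prime denotes transposition. For $\lambda=\pm1$ the vectors $u$ and $v$ are linearly independent. For $\lambda=0$, $u$ is nonzero and $v$ is set to zero.

Caron and Gould [1], motivated by quadratic programs with a parametric Hessian, solved this problem completely. They split the space into the range and null space of $C$ and treat six cases. Their proof uses a determinant update formula, eigenvalue interlacing, a further orthogonal reduction, and continuity of eigenvalues.

More general pencils were studied by Väliaho [2] and Song [3], and by Nguyen and Nguyen [4], who use simultaneous diagonalization and Jordan forms. (The works [2, 3] were not available for a comparison of proofs.) Alfakih [5] obtained formulas of the same type for Euclidean distance matrices, again starting from the range and null space of the unperturbed matrix.

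The proof below eliminates the variables on which $E$ does not act. This step does not involve $t$, and it leaves a matrix $S$ of order at most two. The reduction itself is classical: $S$ is a generalized Schur complement [6], or equivalently a shorted operator in the sense of Krein and Anderson [7]. Massey and Stojanoff [8] use shorted operators in this way when $E$ is an orthogonal projection, and the null space of $E$ is also split off in [4]. The contribution here is the derivation of all the formulas of [1] from $S$. Every range condition in [1] becomes a statement about the range of $S$, and the four cases in which $E$ is indefinite and $u$ or $v$ lies outside the range of $C$ become one short calculation.

Section 2 proves the reduction. Section 3 derives the formulas, which are collected in Theorem 3.1 and Table 1. Section 4 notes how to obtain the end points directly from $S$.

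## 2. BACKGROUND AND PRELIMINARY RESULTS

Write $R(A)$ for the range of $A$, and $A\succeq0$ if $A$ is symmetric positive semidefinite. Throughout this section, $C\succeq0$ and $U$ is an $(n,k)$-matrix with linearly independent columns. The two lemmas are forms of known facts [6, 7], and the bordered matrix in the first is familiar from linear estimation [9]. Both are proved in full.

**LEMMA 2.1.** *There are an $(n,k)$-matrix $Z$ and a $(k,k)$-matrix $S$ with*

$$CZ=US,\qquad U'Z=I. \tag{1}$$

*Moreover, $S=Z'CZ\succeq0$.*

*Proof.* The equations (1) are the linear system

$$\begin{bmatrix}C&U\\U'&0\end{bmatrix}\begin{bmatrix}Z\\-S\end{bmatrix}=\begin{bmatrix}0\\I\end{bmatrix}. \tag{2}$$

The coefficient matrix is symmetric, so (2) is solvable if its null vectors are orthogonal to the columns on the right. Let $Cz+Up=0$ and $U'z=0$. Then $z'Cz=-z'Up=0$, so $Cz=0$ because $C\succeq0$. Hence $Up=0$ and $p=0$, which is the required orthogonality. Finally, $Z'CZ=Z'US=S$. ∎

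**LEMMA 2.2.** *Let $Z$ and $S$ satisfy* (1).

(a) *For any symmetric $(k,k)$-matrix $D$, $C+UDU'\succeq0$ if and only if $S+D\succeq0$.*

(b) *For any $k$-vector $p$, the equation $Cx=Up$ is solvable if and only if $p\in R(S)$. Every solution satisfies $SU'x=p$.*

*Proof.* (a) Given $z$, put $q=U'z$ and $w=z-Zq$. Then $U'w=0$, so $w'CZ=w'US=0$. Expanding $z=w+Zq$ gives

$$z'(C+UDU')z=w'Cw+q'(S+D)q.$$

If $S+D\succeq0$, the right side is nonnegative. For the converse, take $z=Zq$ with $q$ arbitrary, so that $U'z=q$ and $w=0$.

(b) If $Cx=Up$, then $p=Z'Up=Z'Cx=SU'x$. If $p=Sq$, then $x=Zq$ solves $Cx=Up$. ∎

## 3. THE POSITIVE SEMIDEFINITE INTERVAL

Write $E=UJU'$, where $U=[u]$ and $J=[1]$ if $\lambda=0$, and $U=[u,v]$ and $J=\operatorname{diag}(1,\lambda)$ otherwise. Let $S=(s_{ij})$ be given by Lemma 2.1. By Lemma 2.2(a),

$$C(t)\succeq0\quad\Longleftrightarrow\quad S+tJ\succeq0. \tag{3}$$

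By Lemma 2.2(b), $S$ is nonsingular exactly when $u,v\in R(C)$. In that event, take any solutions of $Cx=u$ and $Cy=v$, and put

$$a=u'x,\qquad b=v'y,\qquad c=u'y=x'Cy=v'x. \tag{4}$$

Lemma 2.2(b), applied with $p$ a unit coordinate vector, then shows that

$$S^{-1}=\begin{bmatrix}a&c\\c&b\end{bmatrix}\ \text{ if }\lambda=\pm1,\qquad S^{-1}=[a]\ \text{ if }\lambda=0. \tag{5}$$

This matrix is positive definite. Note that $b=c=0$ when $\lambda=0$.

### Case 1: $\lambda=0$ or $\lambda=1$

Here $J=I$, so by (3) the interval is $[-\sigma,+\infty)$, where $\sigma$ is the least eigenvalue of $S$. If $u\notin R(C)$ or $v\notin R(C)$, then $S$ is singular and $\sigma=0$. Otherwise $1/\sigma$ is the greatest eigenvalue of the matrix (5), namely

$$\frac1\sigma=\tfrac12\Big(a+b+\sqrt{(a-b)^2+4c^2}\Big).$$

### Case 2: $\lambda=-1$; $u,v\in R(C)$

Whenever $\lambda=-1$, the $(2,2)$-matrix $S+tJ$ has trace $s_{11}+s_{22}\ge0$. It is therefore positive semidefinite exactly when its determinant

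$$\delta(t)=\det S+(s_{22}-s_{11})\,t-t^2 \tag{6}$$

is nonnegative. Since $\delta$ is a concave quadratic with $\delta(0)\ge0$, the end points $\underline t$ and $\bar t$ are its two roots.

In the present case, (5) gives

$$\frac{\delta(t)}{\det S}=\det(I+tS^{-1}J)=(1+at)(1-bt)+c^2t^2=(1-\mu_-t)(1-\mu_+t),$$

where

$$\mu_\pm=\tfrac12\Big(b-a\pm\sqrt{(a+b)^2-4c^2}\Big).$$

Since $ab-c^2>0$, these numbers are real and $\mu_-\mu_+=c^2-ab<0$. Thus $\underline t=1/\mu_-$ and $\bar t=1/\mu_+$.

### Case 3: $\lambda=-1$; $u\notin R(C)$ or $v\notin R(C)$

Now $\det S=0$, so the roots of (6) are $0$ and $\tau=s_{22}-s_{11}$.

If no nontrivial combination of $u$ and $v$ lies in $R(C)$, then $S=0$ by Lemma 2.2(b), and $\tau=0$.

Otherwise, let $Cx=Up$ with $p=(p_1,p_2)'\ne0$. Then $p\in R(S)$, so the singular matrix $S\succeq0$ has the form $pp'/d$ with $d>0$. The equation $SU'x=p$ gives $d=(Up)'x$. Hence

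$$\tau=\frac{p_2^2-p_1^2}{(p_1u+p_2v)'x}. \tag{7}$$

Up to scaling, $p$ is $(1,0)'$, $(0,1)'$, or $(-\alpha,1)'$ with $\alpha\neq0$. These choices correspond to the equations $Cx=u$, $Cy=v$, and $Cx+\alpha u=v$. For them, (7) reads, respectively,

$$\tau=-\frac1{u'x},\qquad \tau=\frac1{v'y},\qquad \tau=\frac{1-\alpha^2}{(v-\alpha u)'x},$$

and each denominator is positive.

The three cases are exhaustive, and they prove the following result.

**THEOREM 3.1** (Caron and Gould [1]). *Let $C\succeq0$ and $E=uu'+\lambda vv'$, where either $\lambda=\pm1$ and $u,v$ are linearly independent, or $\lambda=0$, $u\neq0$, and $v=0$. Then $C+tE\succeq0$ if and only if the real number $t$ satisfies $\underline t\le t\le\bar t$, with the end points in Table 1. In each row, any solutions of the stated equations may be used, and $a,b,c$ are as in* (4).

**TABLE 1. End points of the interval**

| $\lambda$ | Conditions | $\underline t$ | $\bar t$ |
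|---|---|---|---|
| $0,1$ | $Cx=u$, $Cy=v$ | $\dfrac{-2}{a+b+\sqrt{(a-b)^2+4c^2}}$ | $+\infty$ |
| $0,1$ | $u\notin R(C)$ or $v\notin R(C)$ | $0$ | $+\infty$ |
| $-1$ | $Cx=u$, $Cy=v$ | $\dfrac{2}{b-a-\sqrt{(a+b)^2-4c^2}}$ | $\dfrac{2}{b-a+\sqrt{(a+b)^2-4c^2}}$ |
| $-1$ | $Cx=u$, $v\notin R(C)$ | $-1/(u'x)$ | $0$ |
| $-1$ | $u\notin R(C)$, $Cy=v$ | $0$ | $1/(v'y)$ |
| $-1$ | $u,v\notin R(C)$; $Cx+\alpha u=v$ has no solution $(x,\alpha)$ | $0$ | $0$ |
| $-1$ | $u,v\notin R(C)$; $Cx+\alpha u=v$; $\alpha^2=1$ | $0$ | $0$ |
| $-1$ | $u,v\notin R(C)$; $Cx+\alpha u=v$; $\alpha^2<1$ | $0$ | $\dfrac{1-\alpha^2}{(v-\alpha u)'x}$ |
| $-1$ | $u,v\notin R(C)$; $Cx+\alpha u=v$; $\alpha^2>1$ | $\dfrac{1-\alpha^2}{(v-\alpha u)'x}$ | $0$ |

## 4. COMPUTATION OF THE INTERVAL

This section is not needed for the proof. Once $S$ has been found from any solution of (2), the end points follow without deciding which row of Table 1 applies. For $\lambda=0$ the interval is $[-s_{11},+\infty)$. For $\lambda=1$, Case 1 gives $\bar t=+\infty$ and

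$$\underline t=-\tfrac12\Big(s_{11}+s_{22}-\sqrt{(s_{11}-s_{22})^2+4s_{12}^2}\Big).$$

For $\lambda=-1$, the end points are the roots of (6),

$$\tfrac12\Big(s_{22}-s_{11}\pm\sqrt{(s_{11}+s_{22})^2-4s_{12}^2}\Big).$$

These are statements about exact arithmetic. The system (2), although always consistent, is singular when $C$ and $U'$ share a nonzero null vector, and no claim about numerical stability is made.

As an example, take $\lambda=-1$, $u=(1,0,0)'$, $v=(0,1,0)'$, and

$$C=\begin{bmatrix}2&3&1\\3&5&1\\1&1&1\end{bmatrix},\qquad\text{for which}\qquad Z=\begin{bmatrix}1&0\\0&1\\-1&-1\end{bmatrix},\quad S=\begin{bmatrix}1&2\\2&4\end{bmatrix}$$

satisfy (1). Then $\delta(t)=3t-t^2$, and the interval is $[0,3]$. Table 1 gives the same answer with $\alpha=-\tfrac12$ and $x=(\tfrac12,0,-\tfrac12)'$.
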